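\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pD}{{}^pD}
\newcommand{\pH}{{}^pH}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\ms}{SS}
\DeclareMathOperator{\Size}{Size}

\title{Verifying an Approximant Basis without a Certificate Is as Hard as
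Rectangular Matrix Multiplication in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giorgi and Neiger showed that a minimal approximant basis for an $m\times m$
matrix and total order $D$ can be verified in about $mD+m^\omega$ field
operations, given a certificate of $m^2$ field elements. We determine the cost
of verification when the certificate is withheld. In characteristic zero, for
large $m$ and uniform order $D/m\ge4$, every randomized algebraic computation
tree with equality tests has depth at least a constant times the border rank
of the product of an $m\times D$ matrix by a $D\times m$ matrix. The exponent
of this bound is attained. Hence, for these instances, the certificate can
always be dropped at no loss in the exponent if and only if $\omega=2$. We
assume nothing about the degrees or multiplicities of the polynomials that the
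verifier tests. The condition to be checked has small approximate complexity,
so the usual degeneration arguments do not apply; the proof uses vanishing
cycles and the Fourier--Sato transform.

Over $\CC$, for verifiers that use generic random elements, a certificate of
$\sigma\le m$ elements lowers the bound by a factor $O(\sigma+1)$ at most. In
the other direction, over any large enough field, we shorten the certificate
to about $m^{\omega-1}$ elements without increasing the verification cost.
\end{abstract}

\noindent\textbf{Keywords:} Certification; minimal approximant basis; lower
bound; border rank; vanishing cycles.

\section{Introduction}

\paragraph{Context.}
Let $\KK$ be a field, let $\mathbf d=(d_1,\dots,d_n)$ be positive integers with
sum $D$, and let $F\in\KK[X]^{m\times n}$ have $j$th column of degree less than
$d_j$. Write $X^{\mathbf d}=\mathrm{diag}(X^{d_1},\dots,X^{d_n})$. The rows $p$
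with $pF=0\bmod X^{\mathbf d}$ form a free $\KK[X]$-module of rank $m$. Given a
shift $\mathbf s\in\mathbb Z^m$, an \emph{$\mathbf s$-minimal approximant
basis} is a basis of this module in $\mathbf s$-reduced form \cite{BL94}.

We fix $\theta\in(2,3]$ such that $m\times m$ matrices can be multiplied in
$O(m^\theta)$ operations; $\omega$ is the infimum of such exponents. A minimal
basis can be computed in $\tilde O(m^{\theta-1}D)$ operations \cite{JNSV16}.
Giorgi and Neiger \cite{GN18} showed how to check one faster. By their
Theorem~2.1, $P\in\KK[X]^{m\times m}$ is an $\mathbf s$-minimal basis exactly
when
\begin{enumerate}
\item[(i)] $P$ is $\mathbf s$-reduced;
\item[(ii)] $\det P$ is a nonzero monomial;
\item[(iii)] $PF=0\bmod X^{\mathbf d}$;
\item[(iv)] $[P(0)\;\;C]$ has rank $m$, where $C\in\KK^{m\times n}$ is the
constant coefficient of $PFX^{-\mathbf d}$.
\end{enumerate}
Their prover sends $C$ as a certificate. If the number $\Size(P)$ of
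coefficients of $P$ is $O(mD)$, their Monte Carlo verifier then uses
$O(mD+m^{\theta-1}(m+n))$ operations. For large $D$ this is linear in the input
size, so what remains to be improved is the certificate. It serves only
condition (iv), and Freivalds' test for matrix products \cite{Fre79} needs no
such help. This suggests the question:
\begin{quote}
\emph{Can a minimal approximant basis be verified equally fast with a shorter
certificate, or with none?}
\end{quote}
Interactive protocols with little communication exist for many problems on
matrices and polynomial matrices \cite{DK14,LNPRR}. As in \cite{GN18}, we allow
no interaction.

\paragraph{Instances and verifiers.}
Our lower bounds concern the following special case, in which $D=md$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Problem 1:} \textsc{Square approximant basis verification}

\emph{Input:} $F,P\in\KK[X]^{m\times m}$ with $\deg F<d$ and $\deg P\le d$.

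\emph{Output:} \textsf{True} if $P$ is a minimal approximant basis for $F$, the
order $(d,\dots,d)$ and the zero shift; otherwise \textsf{False}.
\end{minipage}}
\end{center}

A \emph{tree} is an algebraic computation tree with arbitrary constants from
$\KK$, the four arithmetic operations, and tests for equality to zero
\cite[Ch.~4]{BCS97}. A divisor is tested before it is used. The \emph{cost} of
a tree is its depth. We consider two kinds of verifiers.

A \emph{certificate-free verifier} is a probability distribution on finitely
many trees that answers each instance correctly with probability greater than
$1/2$. Its cost is the largest cost of these trees.

A \emph{verifier with certificates of length $\sigma$}, over $\CC$, is a tree
that reads an instance, a certificate $y\in\CC^\sigma$ and a vector $\rho$ of
random elements. It \emph{accepts} $y$ if it answers \textsf{True} for all
$\rho$ outside a proper algebraic subset. We require that some $y$ be accepted
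exactly when the correct output is \textsf{True}. By the Schwartz--Zippel
lemma, this covers every tree whose error is at most $1/3$ whenever its random
elements are drawn from a large enough finite set. The verifier of \cite{GN18}
is of this kind.

\paragraph{Problem and contribution.}
Let $\br(m,D,m)$ be the border rank over $\CC$ of the product of an $m\times D$
matrix by a $D\times m$ matrix. Our main result is the following.

\begin{theorem}\label{thm:main}
There are constants $c>0$ and $m_0$ such that the following hold for Problem~1
whenever $m\ge m_0$ and $d\ge4$.
\begin{enumerate}
\item[(a)] Over any field of characteristic zero, a certificate-free verifier
has cost at least $c\,\br(m,D,m)$.
\item[(b)] Over $\CC$, a verifier with certificates of length $\sigma\le m$ has
cost at least $c\,\br(m,D,m)/(\sigma+1)$.
\end{enumerate}
Both bounds hold even under the promise that $P$ is in Popov form and satisfies
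(i)--(iii).
\end{theorem}

The matrix $C$ is itself a product of an $m\times D$ matrix by a $D\times m$
matrix. So, as far as exponents are concerned, a verifier without the
certificate can do no better than to recompute it. To state this, let
$\omega(1,\gamma,1)$ be the exponent of the product of an $m\times m^\gamma$
matrix by an $m^\gamma\times m$ matrix.

\begin{corollary}\label{cor:main}
Let $\KK$ have characteristic zero, let $\gamma\ge1$, and let
$D\in\Theta(m^\gamma)$ with $d\ge4$. The least cost of a certificate-free
verifier for Problem~1 is $m^{\omega(1,\gamma,1)+o(1)}$. This equals
$(mD+m^\omega)\,m^{o(1)}$ for every $\gamma$ if and only if $\omega=2$.

For $\gamma=\omega-1$ this cost is at least
$m^{\omega+\omega(\omega-2)/3-o(1)}$, and over $\CC$ a verifier with
certificates of length $\sigma$ and cost $m^{\omega+o(1)}$ needs
$\sigma+1\ge m^{\omega(\omega-2)/3-o(1)}$.
\end{corollary}

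Our second result shows that the certificate can nevertheless be much shorter
than $C$. It applies to all orders and shifts.

\begin{theorem}\label{thm:short}
Assume that $m\le D$, that $\Size(P)\in O(mD)$, and that $\KK$ has more than
$12D$ elements. For every $1\le k\le D$, an $\mathbf s$-minimal basis $P$ has a
certificate made of $m$ indices and at most $4D/k+1$ field elements, which is
verified in $O(mD+km^\theta)$ operations. This certificate is always accepted.
If $P$ is not an $\mathbf s$-minimal basis, any certificate is accepted with
probability at most $1/3$. If the row degrees or the column degrees of $P$ have
sum $O(D)$, the certificate can be computed in $\tilde O(m^{\theta-1}D)$
operations.
\end{theorem}

The choice $k=\lceil D/m^{\theta-1}\rceil$ gives length $O(m^{\theta-1})$ and
cost $O(mD+m^\theta)$.

The bound $\omega\le9/4$ over $\CC$ is announced in \cite{OAI26}, and
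Chen~\cite{Chen26} quotes a later preprint announcing equality. We use neither
statement. If $\omega=9/4$, then for $D\approx m^{5/4}$ verification takes
$m^{9/4+o(1)}$ operations with a certificate and at least $m^{39/16-o(1)}$
without one. The certificate length needed for the first of these costs then
lies between $m^{3/16-o(1)}$ and $m^{5/4+o(1)}$.

\paragraph{Earlier lower bounds.}
Baur and Strassen \cite{BS83} reduced matrix multiplication to the determinant,
and B\"urgisser, Karpinski and Lickteig \cite{BKL91} obtained such reductions
for computation trees. Andrews \cite{And22}, building on \cite{AF22}, bounded
the complexity of every nonzero polynomial in a determinantal ideal from below
by the border rank of square matrix multiplication. For Problem~1 these results
give about $m^\omega$, which the verifier of \cite{GN18} spends in any case.
Chen~\cite{Chen26} proved a border rank bound for the deterministic
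verification of bilinear maps; Freivalds' test shows that it does not extend to
randomized verifiers. We know of no earlier bound beyond $mD+m^\omega$ for
general randomized verifiers of approximant bases.

There is a specific obstacle. A tree that decides (iv) yields only a multiple
of a determinant, possibly with exponential multiplicity. The known way to
remove multiplicities is to pass to approximate complexity
\cite{Bur04,And22}. But under the promise (iii), the matrix $C$ is the limit of
$\varepsilon^{-d}P(\varepsilon)F(\varepsilon)$ as $\varepsilon\to0$. Any minor
of $[P(0)\;\;C]$ can therefore be approximated on the promise set in
$O(mD+m^\theta)$ operations. An argument that also applies to such
approximations cannot prove a larger bound.

We get around this by leaving the promise set. Section~\ref{sec:instances}
extracts a few polynomials from the verifier. Section~\ref{sec:tangency} uses
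their exact vanishing, through a global topological argument, to find a large
locus where their gradients approximate those of a truncated matrix product.
Section~\ref{sec:tensor} reads a rectangular matrix product off their third
derivatives along this locus. Section~\ref{sec:short} is independent and proves
Theorem~\ref{thm:short}.

\section{Building hard instances}\label{sec:instances}

\subsection{The instances}

Until the end of Section~\ref{sec:tensor}, $r$ is a positive multiple of $4$,
$\ell\ge17r$ and $e\ge1$. We set
\[
\cR=\CC[X]/(X^e),\qquad V=\CC^{r\times r},\qquad N=2r\ell e,\qquad b=r^2e,
\]
and represent elements of $\cR$ by polynomials of degree less than $e$. The
pairs $(A,B)\in\cR^{r\times\ell}\times\cR^{\ell\times r}$ form a vector space
of dimension $N$. Let $U$ be the set of pairs such that
\[
AB=X^{e-1}W \bmod X^e\quad\text{for some } W\in V.
\]
This defines a map $W:U\to V$. Let $\Sigma\subset U$ be the set where
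$\det W=0$. Both $U$ and $\Sigma$ are cones.

For $m=r+\ell$ and $d\ge2e+2$, we associate with $(A,B)$ the instance
\begin{equation}\label{eq:instance}
P=\begin{bmatrix}X^{e+1}I_r&XA\\0&X^{e+1}I_\ell\end{bmatrix},\qquad
F=X^{d-2e-2}\begin{bmatrix}0&-XA\\X^{e+2}B&X^{e+1}I_\ell\end{bmatrix}.
\end{equation}
Each of its coefficients is a constant or, up to sign, a coefficient of $A$ or
$B$.

\begin{lemma}\label{lem:instance}
For $(A,B)\in U$, this is an instance of Problem~1 in which $P$ is in Popov
form and satisfies (i)--(iii). Its correct output is \textsf{True} exactly when
$(A,B)\notin\Sigma$.
\end{lemma}

\begin{proof}
We have $\deg F<d$, and $P-X^{e+1}I_m$ has degree at most $e$. Hence $P$ is in
Popov form, and $\det P=X^{m(e+1)}$ since $P$ is triangular. Moreover
\[
PF=\begin{bmatrix}X^{d-e+1}AB&0\\X^{d+1}B&X^dI_\ell\end{bmatrix}.
\]
So (iii) holds and $C=\mathrm{diag}(W,I_\ell)$. Since $P(0)=0$, condition (iv)
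says that $\det W\ne0$.
\end{proof}

\begin{lemma}\label{lem:fibers}
Every fiber of $W:U\to V$ has dimension $N-b$. The varieties $U$ and $\Sigma$
are irreducible, and their rational points are Zariski dense.
\end{lemma}

\begin{proof}
Let $U^\circ\subset U$ be the set where $A(0)$ has rank $r$, and let
$(A,B)\in U$. As $\ell\ge2r$, the Smith form of $B$ over $\cR$ provides
$A'\in\cR^{r\times\ell}$ with $A'B=0$ and $A'(0)$ of rank $r$. The pair
$(A+cA',B)$ lies in the fiber of $(A,B)$, and it lies in $U^\circ$ for all but
finitely many $c\in\CC$. Thus $U^\circ$ meets each fiber in a dense subset.

If $A(0)$ has rank $r$, then $B\mapsto AB$ is onto $\cR^{r\times r}$. This
gives the dimension of the fibers. Furthermore, $U^\circ$ consists of the pairs
\[
\left([I_r\;\;0]\,G,\ \ G^{-1}\begin{bmatrix}X^{e-1}W\\B'\end{bmatrix}\right),
\qquad G\in\GL_\ell(\cR),\quad W\in V,\quad B'\in\cR^{(\ell-r)\times r}.
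\]
We obtain $\Sigma\cap U^\circ$ by taking for $W$ the product of an
$r\times(r-1)$ matrix by an $(r-1)\times r$ matrix. Both sets are therefore
images of open subsets of affine spaces under maps defined over $\mathbb Q$.
\end{proof}

\subsection{The polynomials of a verifier}

Write $p=(A,B,y)$ with $y\in\CC^\sigma$, and let $f_0,\dots,f_t$ be polynomials
in $p$. We homogenize them with a new variable $z$. Let $E$ be the space of
points $x=(p,z)$, of dimension $\nu=N+\sigma+1$. Choose an integer $\kappa$
greater than all the degrees of the $f_i$, and set
\[
h_i=z^\kappa f_i(p/z),\qquad
M=\{x\in E: h_0(x)\ne0,\ h_1(x)=\dots=h_t(x)=0\}.
\]
The set $M$ is stable under nonzero scalars, and $z\ne0$ on $M$. Let $M_U$ and
$M_\Sigma$ be the subsets of $M$ where $(A,B)$ lies in $U$ and in $\Sigma$,
respectively. We regard $W$ as a map from $M_U$ to $V$.

\begin{definition}
The system $f_0,\dots,f_t$ is \emph{separating} if
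\begin{enumerate}
\item[(S1)] the projection $M_U\to U$ has dense image;
\item[(S2)] $M_\Sigma\times_VM_\Sigma=\{(x,x')\in M_\Sigma^2:W(x)=W(x')\}$ has
dimension at most $2(N-b)+r^2-2$.
\end{enumerate}
Its \emph{complexity} is the least number of multiplications in a division-free
straight-line program for $f_0,\dots,f_t$, linear combinations being free.
\end{definition}

The basic example has $\sigma=t=0$ and a polynomial $f_0$ that vanishes on
$\Sigma$ but not on $U$. Then $M_\Sigma$ is empty.

\begin{proposition}\label{prop:system}
Consider a verifier of cost $T$ that is correct on the instances
\eqref{eq:instance} with $(A,B)\in U$.
\begin{enumerate}
\item[(a)] If it is certificate-free, over a field of characteristic zero, there
is a separating system with $\sigma=t=0$ and complexity at most $3T$.
\item[(b)] If it has certificates of length $\sigma$, over $\CC$, there is a
separating system with $t=2\sigma+3$ and complexity at most $5tT$.
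\end{enumerate}
\end{proposition}

\begin{proof}
Along a path of a tree, we represent each value by a numerator and a
denominator. This takes at most three multiplications per operation. An input
follows the path exactly when the numerators of the tested values vanish or not
as the path prescribes.

(a) The constants of the trees generate a field that embeds in $\CC$. So we may
view the trees as trees over $\CC$, with the verifier correct on rational
instances. In each tree, one path is followed by all points of a dense open
subset of $U$, and one by all points of a dense open subset of $\Sigma$. By
Lemma~\ref{lem:fibers}, some rational point of $U\setminus\Sigma$ and some
rational point of $\Sigma$ follow these paths in every tree. Their correct
outputs differ, so the two paths differ in some tree. Let $f_0$ be the
numerator tested where they part. It vanishes identically on exactly one of $U$
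and $\Sigma$, hence on $\Sigma$.

(b) For each leaf labeled \textsf{True}, reaching it is described by conditions
$\varphi_1=\dots=\varphi_a=0$ and $\psi\ne0$. These polynomials in $(p,\rho)$
are computed together with at most $4T$ multiplications. A point $p$ is
accepted if and only if, for one such leaf,
\begin{equation}\label{eq:accept}
\varphi_1(p,\cdot)=\dots=\varphi_a(p,\cdot)=0\quad\text{and}\quad
\psi(p,\cdot)\ne0\quad\text{as polynomials in }\rho.
\end{equation}
These conditions are constructible, and each point of $U\setminus\Sigma$ has an
accepted certificate. So we can fix a leaf and an irreducible locally closed
set $Z\subset U\times\CC^\sigma$, with dense image in $U$, on which
\eqref{eq:accept} holds.

Append new variables $c_1,\dots,c_a$ to $\rho$ and set
$\varphi=\sum c_i\varphi_i$. For generic $\rho_1,\dots,\rho_t$, define
\[
f_0=\prod_{i=1}^t\psi(\cdot,\rho_i),\qquad
f_i=\varphi(\cdot,\rho_i)\quad(1\le i\le t).
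\]
The complexity is at most $5tT$. The polynomials $f_1,\dots,f_t$ vanish on $Z$
and $f_0$ does not vanish identically on $Z$, which gives (S1).

Let $\Pi$ be the set of pairs $(x,x')$ of points of
$\Sigma\times\CC^\sigma\times\CC^*$ with $W(x)=W(x')$. By
Lemma~\ref{lem:fibers}, $\dim\Pi=2(N-b+\sigma+1)+r^2-1$. If $(x,x')\in\Pi$ and
$x=(p,z)$, then $p/z$ is not accepted. Hence the $\rho$ with
$\varphi(p/z,\rho)=0\ne\psi(p/z,\rho)$ form a set of codimension at least $1$,
and the $(\rho_1,\dots,\rho_t)$ for which $x\in M$ form a set of codimension at
least $t$. Projecting the resulting incidence set to the space of the $\rho_i$,
we find that for generic $\rho_i$
\[
\dim(M_\Sigma\times_VM_\Sigma)\le\dim\Pi-t=2(N-b)+r^2-2.\qedhere
\]
\end{proof}

\section{Finding a large tangency locus}\label{sec:tangency}

We now fix a separating system. For $Y\in\cR^{r\times r}$, let $q_Y$ be the
quadratic form on $E$ given by
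\[
q_Y(x)=\text{the coefficient of }X^{e-1}\text{ in }\tr(YAB).
\]
Let $\Lambda\subset E\times\CC^\nu$ be the Zariski closure of the set of points
$(x,\sum_i\lambda_i\nabla h_i(x))$ with $x\in E$ and $\lambda\in\CC^{t+1}$. The
\emph{tangency locus} of $Y$ is
\[
\Gamma_Y=\{x\in E:(x,\nabla q_Y(x))\in\Lambda\}.
\]
This section proves that many tangency loci have small codimension.

\begin{proposition}\label{prop:tangency}
For every $Y_0$ in a dense open subset of $V$, there is $Y\in\cR^{r\times r}$
with $Y(0)=Y_0$ and $\dim\Gamma_Y\ge2(N-b)+r^2-\nu$.
\end{proposition}

We study the cohomology with compact supports, with complex coefficients, of
\[
Z_Y=\{x\in M:\re q_Y(x)\le0\}.
\]
It plays the role that the character sum $\sum_{x\in M}\chi(q_Y(x))$ would play
over a finite field. Fourier analysis of this kind gives communication lower
bounds for singularity \cite{SW12}. Lemma~\ref{lem:vanishing} below is a form
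of the classical principle that such sums, and the cohomology of Milnor fibers,
are controlled by the dimension of a critical locus \cite{KM75,Katz99}.

\subsection{Facts on constructible sheaves}

We use bounded complexes of sheaves of $\CC$-vector spaces and the middle
perversity \cite{BBD82,KS90}. A constructible complex $\cF$ lies in
$\pD^{\le k}$ when $\dim\operatorname{supp}\mathcal H^i\cF\le k-i$ for all $i$.
Verdier duality $\mathbb D$ exchanges $\pD^{\le0}$ and $\pD^{\ge0}$. A complex
in $\pD^{\ge0}$ with support of dimension $\delta$ has no cohomology sheaves in
degrees below $-\delta$. We also need the following standard results.

\begin{enumerate}
\item[(F1)] \emph{Microsupport.} If $\phi$ is a smooth real function with
$\phi(x)=0$ and $(x,d\phi(x))\notin\ms(\cF)$, then
$(R\Gamma_{\{\phi\ge0\}}\cF)_x=0$. We have
$\ms(\mathbb D\cF)\subset-\ms(\cF)$. For any map of manifolds $h$, the set
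$\ms(h^{-1}\cG)$ lies in the closure of the set of covectors
$(x,\eta\circ dh(x))$, with $x$ and $\eta$ arbitrary
\cite[\S5.1, \S5.4, Cor.~6.4.4]{KS90}.

\item[(F2)] \emph{Vanishing cycles.} For a nonconstant polynomial $q$ and
constructible $\cF$, the complex $(R\Gamma_{\{\re q\ge0\}}\cF)|_{q^{-1}(0)}$ is
the complex of vanishing cycles of $\cF$ along $q$. It is constructible, and it
lies in $\pD^{\ge0}$ if $\cF$ does \cite[\S8.6, Ex.~VIII.13, \S10.3]{KS90}.

\item[(F3)] \emph{Conic complexes.} If the cohomology sheaves of a complex
$\cG$ on a vector space $E$ are constant along open rays, then
$R\Gamma(E;\cG)\simeq\cG_0$ \cite[\S3.7]{KS90}.

\item[(F4)] \emph{Fourier--Sato transform.} A constructible complex $\cK$ on
$V$ is \emph{monodromic} if its cohomology sheaves are locally constant on the
orbits of $\CC^*$. Its perverse cohomology sheaves and their subquotients are
then monodromic. Its Fourier--Sato transform $\cK^\wedge$ is constructible,
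with stalks
\[
(\cK^\wedge)_{Y_0}=R\Gamma_c(\{W\in V:\re\tr(Y_0W)\le0\};\cK),
\]
and $\cK\mapsto\cK^\wedge[r^2]$ is $t$-exact \cite{Bry86},
\cite[\S3.7, \S10.3]{KS90}.

\item[(F5)] \emph{Open subsets.} If $j$ is an affine open immersion, $j_!$ is
$t$-exact. Perverse sheaves have finite length. The restriction of a simple
perverse sheaf to an open subset is zero or simple, and in the second case it
determines the sheaf \cite[\S4.1, \S4.3]{BBD82}.
\end{enumerate}

\subsection{Vanishing and nonvanishing}

\begin{lemma}\label{lem:vanishing}
If $Y\ne0$ and $H^i_c(Z_Y)\ne0$, then $\dim\Gamma_Y\ge i-\nu$.
\end{lemma}

\begin{proof}
Let $\cF=\CC_M[\nu]$ be the shifted constant sheaf on $M$, extended by zero to
$E$. It lies in $\pD^{\le0}$, so $\mathbb D\cF\in\pD^{\ge0}$. Set
$\cG=R\Gamma_{\{\re q_Y\le0\}}\mathbb D\cF$. By Verdier duality, $H^i_c(Z_Y)$
is dual to $H^{\nu-i}(E;\cG)$. Since $M$ and $\{\re q_Y\le0\}$ are cones, (F3)
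identifies this space with $H^{\nu-i}(\cG_0)$.

By (F2), the restriction of $\cG$ to $q_Y^{-1}(0)$ lies in $\pD^{\ge0}$. We
claim that its support lies in $\Gamma_Y$. Indeed, $\CC_M$ is the inverse image
of $\CC_{\CC^*\times\{0\}}$ under $(h_0,\dots,h_t):E\to\CC\times\CC^t$.
Identify each complex covector with its real part. Then (F1) gives
$\ms(\mathbb D\cF)\subset\Lambda$, because $\Lambda$ is closed and stable under
negating the covector. By (F1) again, $\cG_x=0$ if $q_Y(x)=0$ and
$x\notin\Gamma_Y$, which proves the claim.

Hence $H^{\nu-i}(\cG_0)\ne0$ forces $\nu-i\ge-\dim\Gamma_Y$.
\end{proof}

The next lemma is the only place where we use that the system is separating.

\begin{lemma}\label{lem:nonvanishing}
There is an integer $k\ge2(N-b)+r^2$ such that $H^k_c(Z_{Y_0}\cap M_U)\ne0$ for
all $Y_0$ in a dense open subset of $V$.
\end{lemma}

\begin{proof}
Let $\cK=RW_!\CC$ be the direct image with proper supports under $W:M_U\to V$.
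It is monodromic, since $W(cx)=c^2W(x)$. On $M_U$ we have
$q_{Y_0}=\tr(Y_0W)$, so
\[
(\cK^\wedge)_{Y_0}=R\Gamma_c(Z_{Y_0}\cap M_U;\CC).
\]
By (F4), if $\mathcal P$ is a monodromic perverse sheaf, the generic stalk of
$\mathcal P^\wedge$ is concentrated in degree $0$. Its dimension
$\mu(\mathcal P)$ is additive in short exact sequences, and for generic $Y_0$
\[
\dim H^k_c(Z_{Y_0}\cap M_U)=\mu(\pH^k\cK).
\]
Let $f$ be the dimension of the generic fiber of $W:M_U\to V$. By (S1) and
Lemma~\ref{lem:fibers}, $f\ge N-b$. We take $k=2f+r^2$. With
$j:\GL_r(\CC)\to V$ the inclusion, we show that $j_!\CC[r^2]$ is a subquotient
of $\pH^k\cK$, and then that $\mu(j_!\CC[r^2])>0$.

The cone of $j_!j^{-1}\cK\to\cK$ is the direct image $\cK'$ with proper
supports of the constant sheaf on $M_\Sigma$. The stalks of
$\mathcal H^i\cK'$ vanish except where the fiber of $M_\Sigma$ has dimension at
least $i/2$. These points form a set of dimension at most
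$\dim(M_\Sigma\times_VM_\Sigma)-i$. By (S2), $\cK'\in\pD^{\le k-2}$. The long
exact sequence of perverse cohomology and (F5) now give
\[
\pH^k\cK\simeq j_!\,\pH^k(j^{-1}\cK).
\]
On a small enough dense open set $\Omega\subset\GL_r(\CC)$, the sheaf
$\pH^k\cK$ is the local system $R^{2f}W_!\CC$, shifted by $r^2$. Integration
over the fibers maps this local system onto $\CC_\Omega$. By (F5), the simple
perverse sheaf $\CC[r^2]$ on $\GL_r(\CC)$ is a composition factor of
$\pH^k(j^{-1}\cK)$. As $j_!$ is exact, $j_!\CC[r^2]$ is a subquotient of
$\pH^k\cK$.

For invertible $Y_0$, the change of variable $W\mapsto Y_0W$ identifies the
stalk of $(j_!\CC)^\wedge$ at $Y_0$ with the cohomology with compact supports
of $\{W\in\GL_r(\CC):\re\tr W\le0\}$. The diagonal unitary matrices act on this
semialgebraic set by conjugation. Its Euler characteristic with compact
supports is therefore that of the fixed locus
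\[
\{w\in(\CC^*)^r:\re(w_1+\dots+w_r)\le0\}.
\]
This characteristic is $0$ for a closed half-space and $1$ for a point.
Inclusion--exclusion over the coordinate subspaces gives $(-1)^r$ for the fixed
locus. So the stalk is nonzero, and $\mu(j_!\CC[r^2])>0$.
\end{proof}

It remains to pass from $M_U$ to $M$, using the higher coefficients of $Y$.

\begin{proof}[Proof of Proposition~\ref{prop:tangency}]
Take $k$ and $Y_0\ne0$ as in Lemma~\ref{lem:nonvanishing}. The matrices $Y$
with $Y(0)=Y_0$ form an affine space $\mathcal Y$ of dimension $b'=b-r^2$. Let
\[
\mathcal Z=\{(x,Y)\in M\times\mathcal Y:\re q_Y(x)\le0\}.
\]
The affine function $Y\mapsto q_Y(x)$ is constant on $\mathcal Y$ exactly when
$AB=0\bmod X^{e-1}$, that is, when $x\in M_U$. So over $M\setminus M_U$ the
fibers of $\mathcal Z\to M$ are closed half-spaces, whose cohomology with
compact supports is zero. The part of $\mathcal Z$ over $M_U$ is
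$(Z_{Y_0}\cap M_U)\times\mathcal Y$. It follows that
\[
H_c^{k+2b'}(\mathcal Z)\simeq H^k_c(Z_{Y_0}\cap M_U)\ne0.
\]
Now consider the Leray spectral sequence with compact supports of
$\mathcal Z\to\mathcal Y$. The fibers are the sets $Z_Y$, and the base has real
dimension $2b'$. Hence $H^i_c(Z_Y)\ne0$ for some $Y\in\mathcal Y$ and some
$i\ge k$. Lemma~\ref{lem:vanishing} gives $\dim\Gamma_Y\ge k-\nu$.
\end{proof}

\section{Extracting a matrix product}\label{sec:tensor}

We now turn the tangency loci into a bound on complexity.

\begin{proposition}\label{prop:tensor}
If a separating system has complexity $L$ and $\sigma+t+2\le r^2/16$, then
\[
6L\ge\br(r/2,\,re,\,r/2).
\]
\end{proposition}

We keep these assumptions in the three lemmas below. Tensors of border rank at
most a given number form a variety defined over $\mathbb Q$. In particular,
border rank does not change when $\CC$ is replaced by an algebraically closed
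extension. The first lemma is classical \cite{Str73,BS83}.

\begin{lemma}\label{lem:third}
Over any extension field of $\CC$, let $f$ be a linear combination of
$f_0,\dots,f_t$. At any point, the trilinear form $\mathrm D^3f$ of third
derivatives has rank at most $6L$.
\end{lemma}

\begin{proof}
Expand all values of the program around the point. Let $\pi_j$ be the product
of the linear parts of the two operands of the $j$th multiplication. By
induction along the program, the quadratic part of each value lies in the span
of the $\pi_j$, and its cubic part lies in the ideal that they generate. So the
cubic part of $f$ is a sum of $L$ products of three linear forms. Each product
polarizes to a tensor of rank at most $6$.
\end{proof}

Let $\tau(Y,A,B)$ be the coefficient of $X^{e-1}$ in $\tr(YAB)$, viewed as a
trilinear form. For an extension $\LL$ of $\CC$, write
$\cR_\LL=\LL[X]/(X^e)$.

\begin{lemma}\label{lem:subspaces}
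There are an algebraically closed field $\LL\supset\CC$ and $\LL$-subspaces
$\cS_1\subset\cR_\LL^{r\times r}$, $\cS_2\subset\cR_\LL^{r\times\ell}$ and
$\cS_3\subset\cR_\LL^{\ell\times r}$ such that:
\begin{itemize}
\item $\dim\cS_1\ge r^2-t-2$, and $Y\mapsto Y(0)$ is injective on $\cS_1$;
\item $\cS_2$ and $\cS_3$ have codimension at most $2b$;
\item the restriction of $\tau$ to $\cS_1\times\cS_2\times\cS_3$ has border
rank at most $6L$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A generic point of tangency.} Put
\[
\delta=2(N-b)+r^2-\nu=N-2b+r^2-\sigma-1.
\]
The set of $Y$ with $\dim\Gamma_Y\ge\delta$ is constructible. By
Proposition~\ref{prop:tangency}, it contains an irreducible locally closed set
that dominates $V$ under $Y\mapsto Y(0)$. Over this set, the variety
$\{(Y,x):x\in\Gamma_Y\}$ has a dominating component of relative dimension at
least $\delta$. Let $\LL$ be the algebraic closure of the function field of
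this component, and let $(Y,\bar x)$ be its generic point.

The entries of $Y(0)$ are algebraically independent over $\CC$. Complete them
to a transcendence basis of $\CC(Y)$, and then to one of $\LL$ by adding
coordinates of $\bar x$. At least $\delta$ coordinates are added. This basis
defines partial derivatives on $\LL$. We say that those for the entries of
$Y(0)$ are of the \emph{first kind}, and that those for the added coordinates
of $\bar x$ are of the \emph{second kind}. The latter annihilate $Y$.

\emph{An arc.} Let $\cO=\LL[[\varepsilon]]$. A point in the closure of the
image of a morphism of $\LL$-varieties is the limit of the image of an
$\LL((\varepsilon))$-point; this is the curve selection used for border rank
\cite[Ch.~20]{BCS97}. We apply it to $(\bar x,\nabla q_Y(\bar x))\in\Lambda$,
noting that the points with $z\ne0$ suffice to define $\Lambda$. We obtain
$x=(A,B,y,z)\in\cO^\nu$ with $z\ne0$ and $x=\bar x\bmod\varepsilon$, and
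$\lambda_0,\dots,\lambda_t\in\LL((\varepsilon))$, such that
\begin{equation}\label{eq:arc}
\sum_i\lambda_i\nabla h_i(x)-H_Yx\in\varepsilon\cO^\nu.
\end{equation}
Here $H_Y$ is the Hessian matrix of $q_Y$, which is linear in $Y$.

\emph{Derivations.} Extend the partial derivatives coefficientwise to
$\LL((\varepsilon))$. Their $\cO$-linear combinations are derivations that
preserve $\cO$ and $\varepsilon\cO$. Define two $\cO$-modules:
\begin{itemize}
\item $\mathcal U$ consists of the combinations of derivatives of the first
kind that annihilate $\lambda_0,\dots,\lambda_t$ and $z$;
\item $\mathcal V$ consists of the combinations of derivatives of the second
kind that annihilate $\lambda_0,\dots,\lambda_t$, $z$ and the coordinates of
$y$.
\end{itemize}
Each is the kernel of a map from a free $\cO$-module to a torsion-free one, so
it is a direct summand. Their ranks are at least $r^2-t-2$ and
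$\delta-t-2-\sigma$. The second number is at least $N-2b$, by the assumption on
$\sigma+t$.

Let $\cS_1$ be the set of $u(Y)\bmod\varepsilon$ for $u\in\mathcal U$. The
constant term in $X$ of $u(Y)$ lists the coefficients of the combination $u$.
So $\cS_1$ is isomorphic to $\mathcal U/\varepsilon\mathcal U$ and has the
first required property. Likewise, the vectors $v(x)\bmod\varepsilon$ for
$v\in\mathcal V$ form a space $\cS$ isomorphic to
$\mathcal V/\varepsilon\mathcal V$. Their coordinates $y$ and $z$ vanish, so
$\cS$ is a subspace of codimension at most $2b$ in the space of pairs $(A,B)$.

\emph{Differentiating twice.} Consider the symmetric matrix
$G=\sum_i\lambda_i\operatorname{Hess}h_i(x)-H_Y$, whose entries may have poles
in $\varepsilon$. Applying $v\in\mathcal V$ to \eqref{eq:arc} gives
$G\,v(x)\in\varepsilon\cO^\nu$. Take $u\in\mathcal U$ and
$v,v'\in\mathcal V$, and set $a=v(x)$ and $a'=v'(x)$. Then
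\[
a^{\mathsf T}u(G)\,a'
=u(a^{\mathsf T}Ga')-u(a)^{\mathsf T}(Ga')-(Ga)^{\mathsf T}u(a')
\in\varepsilon\cO.
\]
Expanding $u(G)$, this reads
\begin{equation}\label{eq:third}
\sum_i\lambda_i\,\mathrm D^3h_i(x)\bigl(u(x),v(x),v'(x)\bigr)
=v(x)^{\mathsf T}H_{u(Y)}\,v'(x)\mod\varepsilon\cO.
\end{equation}
The vectors $u(x)$, $v(x)$ and $v'(x)$ have $z$-coordinate zero. On such
vectors $\mathrm D^3h_i(x)$ equals $z^{\kappa-3}\mathrm D^3f_i(p/z)$. By
Lemma~\ref{lem:third}, the left side of \eqref{eq:third} is a trilinear form in
$(u,v,v')$ of rank at most $6L$ over $\LL((\varepsilon))$.

Reducing modulo $\varepsilon$, the form
$(Y',a,a')\mapsto a^{\mathsf T}H_{Y'}a'$ on $\cS_1\times\cS\times\cS$ has
border rank at most $6L$. For $a=(A',0)$ and $a'=(0,B')$ its value is
$\tau(Y',A',B')$. We conclude by taking $\cS_2=\{A':(A',0)\in\cS\}$ and
$\cS_3=\{B':(0,B')\in\cS\}$.
\end{proof}

We finish by moving the subspaces to a point fixed by a Borel subgroup, as in
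the border substitution method of Landsberg and Micha\l ek \cite{LM18}.

\begin{lemma}\label{lem:borel}
If subspaces have the first two properties of Lemma~\ref{lem:subspaces}, the
restriction of $\tau$ to their product has border rank at least
$\br(r/2,re,r/2)$.
\end{lemma}

\begin{proof}
Let $\beta$ be the border rank of this restriction. The triples of subspaces of
the same dimensions on which $\tau$ has border rank at most $\beta$ form a
closed subset of a product of Grassmannians. Substituting $cX$ for $X$, with
$c\ne0$, multiplies $\tau$ by $c^{e-1}$ and so preserves this subset. As
$c\to0$, the first subspace tends to $\{Y(0):Y\in\cS_1\}$. We may thus assume
that $\cS_1$ is a space of constant matrices, of codimension at most $r^2/16$
in $\LL^{r\times r}$.

For constant $Y$ we have $\tau(Y,A,B)=\tr(Y\hat A\hat B)$. Here
$\hat A=[A_0\;\cdots\;A_{e-1}]$ lists the coefficients of $A$, and $\hat B$
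stacks $B_{e-1},\dots,B_0$. This is the tensor of the product of an
$r\times\ell e$ matrix by an $\ell e\times r$ matrix. It is invariant under
$\GL_r\times\GL_{\ell e}\times\GL_r$. By Borel's fixed point theorem, we may
assume that each of the three subspaces is stable under left and right
multiplication by invertible upper triangular matrices.

Such a subspace is spanned by matrix units. If a position is missing, so are
all positions weakly below it and weakly to its left. Suppose that at most $g$
positions are missing. Then they are covered by the last $r/4$ rows together
with the first $\lfloor4g/r\rfloor$ columns. They are also covered by the first
$r/4$ columns together with the last $\lfloor4g/r\rfloor$ rows.

We cover the missing positions of $Y$ by $r/4$ rows and $r/4$ columns, those of
$\hat A$ by $r/4$ rows and $8re$ columns, and those of $\hat B$ by $8re$ rows
and $r/4$ columns. Deleting all these indices leaves a complete matrix product.
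Its outer dimensions are at least $r/2$, and its inner dimension is at least
$\ell e-16re\ge re$.
\end{proof}

Lemmas~\ref{lem:subspaces} and~\ref{lem:borel} together prove
Proposition~\ref{prop:tensor}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=4\lfloor m/72\rfloor$, $\ell=m-r$ and $e=\lfloor d/2\rfloor-1$. Then
$\ell\ge17r$, $d\ge2e+2$ and $e\ge d/5$. By Lemma~\ref{lem:instance}, the
instances \eqref{eq:instance} satisfy the promise in the theorem. Set
$\sigma=0$ in case (a). By Proposition~\ref{prop:system}, a verifier of cost
$T$ yields a separating system with $t\le2\sigma+3$ and complexity at most
$15(\sigma+1)T$. For large $m$ we have $\sigma+t+2\le3m+5\le r^2/16$, so
Proposition~\ref{prop:tensor} gives
\[
90(\sigma+1)T\ge\br(r/2,re,r/2).
\]
Finally, a product of format $(m,D,m)$ splits into a bounded number of products
of format at most $(r/2,re,r/2)$, and border rank is subadditive.
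\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Border rank and arithmetic cost define the same exponents of matrix
multiplication, and these depend only on the characteristic
\cite{Bini80}, \cite[Ch.~15]{BCS97}. So the lower bound follows from
Theorem~\ref{thm:main}(a). For the upper bound, compute
$C=\sum_{i=1}^dP_iF_{d-i}$ from the coefficients of $P$ and $F$ as one
rectangular product, and run the verifier of \cite{GN18}. The product
determines the exponent, since $\omega(1,\gamma,1)\ge\max(\omega,1+\gamma)$.

If $\omega=2$, splitting into square blocks gives
$\omega(1,\gamma,1)=1+\gamma$. In general, symmetrization gives
$\omega(1,\gamma,1)\ge(\gamma+2)\omega/3$. For $\gamma=\omega-1$ this is
$\omega+\omega(\omega-2)/3$, whereas $mD\in\Theta(m^\omega)$. The bound on
$\sigma$ follows from Theorem~\ref{thm:main}(b) if $\sigma\le m$, and from
$\omega\le3$ otherwise.
\end{proof}

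\section{Shortening the certificate}\label{sec:short}

We return to general $\mathbf d$ and $\mathbf s$, under the assumptions of
Theorem~\ref{thm:short}. The idea is to send one polynomial whose constant term
is a nonzero maximal minor of $[P(0)\;\;C]$. Checking a determinant at a random
point is standard \cite[\S3.3]{LNPRR}. Here the matrix is never written down,
and we lower its degree by keeping only every $k$th coefficient.

Let $\bar d_j$ be the least integer of the form $2^i\lceil D/m\rceil$, with
$i\ge0$, that is at least $d_j$. Define
\[
c_j=(P\rem X^{\bar d_j+1})\,F_{*,j}\,X^{-d_j}.
\]
If (iii) holds, $c_j$ is a polynomial vector of degree less than $\bar d_j$,
and $c_j(0)$ is column $j$ of $C$. For a set $J$ of $m$ column indices of
$[P(0)\;\;c_1\;\cdots\;c_n]$, write the corresponding submatrix as
$Q=\sum_iQ_iX^i$, and put
\[
Q^{[k]}=\sum_iQ_{ik}X^i.
\]
The column degrees of $Q$ have sum at most $m\lceil D/m\rceil+2D\le4D$. Hence
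$\det Q^{[k]}$ has degree at most $4D/k$. Its constant term is the minor of
$[P(0)\;\;C]$ on the columns $J$. The certificate is a set $J$ for which this
minor is nonzero, together with $g=\det Q^{[k]}$.

\begin{lemma}\label{lem:evaluate}
Assume (iii). Given $J$ and $\beta\ne0$, the matrix $Q^{[k]}(\beta)$ can be
computed in $O(mD+km^\theta)$ operations.
\end{lemma}

\begin{proof}
This matrix is the constant coefficient of $Q\rem(X^k-\beta)$, and $X$ is
invertible modulo $X^k-\beta$. Group the selected columns $c_j$ by the exponent
$i$ in $\bar d_j$. Group $i$ has $n_i\le2m/2^i$ columns: this is clear for
$i=0$, and for $i\ge1$ its orders exceed $2^{i-1}D/m$.

Compute the required powers of $\beta$ and $\beta^{-1}$ in $O(D)$ operations.
Reducing the selected vectors $F_{*,j}X^{-d_j}$ modulo $X^k-\beta$ then costs
$O(mD+m^2k)$. Reduce the truncations of $P$ modulo $X^k-\beta$ in increasing
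order, obtaining each from the previous one. This costs $O(\Size(P))$ in total,
plus $O(m^2k)$ for each nonempty group.

Let $\bar P$ and $\bar F$ be the two reduced factors for group $i$. The
constant coefficient of their product modulo $X^k-\beta$ is
$\bar P_0\bar F_0+\beta\sum_{l=1}^{k-1}\bar P_l\bar F_{k-l}$, which costs
$O(km^2n_i^{\theta-2})$. Since $\theta>2$, these costs sum to $O(km^\theta)$.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1:} \textsc{VerifyShortCertificate}

\emph{Input:} $\mathbf d,F,\mathbf s,P$; a set $J$ of $m$ indices;
$g\in\KK[X]$ of degree at most $4D/k$.

\emph{Output:} \textsf{True} or \textsf{False}. Random elements are drawn from
a set $S\subset\KK\setminus\{0\}$ of size $12D$.
\begin{enumerate}
\item \texttt{/* condition (i) */}\\
If the $\mathbf s$-leading matrix of $P$ is singular, return \textsf{False}.
\item \texttt{/* condition (ii) */}\\
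$\Delta\leftarrow$ the sum of the $\mathbf s$-row degrees of $P$ minus the sum
of $\mathbf s$. Draw $\alpha$.\\
If $\Delta>D$ or $\det P(\alpha)\ne\alpha^\Delta\det P(1)$, return
\textsf{False}.
\item \texttt{/* condition (iii) */}\\
Test $PF=0\bmod X^{\mathbf d}$ by \cite[Algorithm~2]{GN18}. If the test fails,
return \textsf{False}.
\item \texttt{/* condition (iv) */}\\
Draw $\beta$ and compute $Q^{[k]}(\beta)$ as in Lemma~\ref{lem:evaluate}.\\
Return \textsf{True} if $g(0)\ne0$ and $g(\beta)=\det Q^{[k]}(\beta)$, and
\textsf{False} otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 1--3 come from \cite{GN18}. We added the test $\Delta>D$ so that the
error bound of Step~2 holds for every input $P$.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
After Step~1 we have $\Delta=\deg\det P$, which is at most $D$ for an
approximant basis. So an $\mathbf s$-minimal basis, with the certificate
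described above, passes every step.

If $P$ is not such a basis, consider the first of (i)--(iv) that fails. A
failure of (i) is always detected. A failure of (ii) escapes with probability
at most $D/\#S$. The same bound holds for (iii), by \cite[Prop.~3.2]{GN18}. If
(iv) fails, then $\det Q^{[k]}$ vanishes at $0$ for every $J$. So it differs
from any $g$ with $g(0)\ne0$, and Step~4 accepts with probability at most
$4D/\#S=1/3$.

Steps 1 and 2 cost $O(mD+m^\theta)$. Step~3 costs
$O(\Size(P)+mD+\sum_j\log d_j)\subset O(mD)$, by the proof of
\cite[Prop.~3.2]{GN18}. Step~4 costs $O(mD+km^\theta)$ by
Lemma~\ref{lem:evaluate}; its operation count does not depend on whether (iii)
holds.

The prover obtains $C$ in $\tilde O(m^{\theta-1}D)$ operations by
\cite[Thm.~1.2]{GN18}, and then $J$ by Gaussian elimination. There are
$O(\log m)$ groups of columns of $Q$ to compute. For each group, cut the rows
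or the columns of the truncation of $P$ into slices of $\lceil D/m\rceil$
coefficients, according to which degree sum is $O(D)$. This gives $O(m)$
slices. In the case of columns, move the powers of $X$ onto copies of the
corresponding rows of $F$, which at most doubles the degree bound of the group.
Then cut the $n_i$ columns of the right factor in the same way, into
$O(2^in_i)\subset O(m)$ slices.

Each group thus needs one product of matrices with dimensions $O(m)$ and degree
$O(D/m)$. Finally, the column degrees of $Q^{[k]}$ have sum $O(D)$, so its
determinant costs $\tilde O(m^{\theta-1}D)$ by \cite{LNZ17}.
\end{proof}

\section{Perspectives}

For Problem~1 in characteristic zero, Corollary~\ref{cor:main} settles the
exponent of verification without a certificate. The best certificate length
remains open. For $D\approx m^{\omega-1}$ and cost $m^{\omega+o(1)}$, our
bounds place its exponent between $\omega(\omega-2)/3$ and $\omega-1$. The
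construction of Section~\ref{sec:short} pays a factor $m$ for the degree of the
determinant, and Proposition~\ref{prop:system}(b) does not account for this
factor.

Our lower bounds do not cover positive characteristic, where the cryptographic
applications mentioned in \cite{GN18} take place. Character sums could replace
the sets $Z_Y$ there. What is missing is a counterpart of (F1), which lets us
control the tangency locus by gradients of the verifier's polynomials.

\end{document}
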